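# Denoising Noisy Neural Networks in Place: Wide Analog Layers Within Two Bits of the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network deployed on analog hardware is a noisy neural network (NoisyNN) whose weights are accessed through matrix–vector products. Storing $\rho$ copies of a layer at weight variance to noise power ratio (WNR) $\eta$ leaves a relative squared output error of $1/(1+\rho\eta)$. Shannon's limit for the same storage is $(1+\eta)^{-\rho}$, but a conventional decoder reads out every cell, which defeats the purpose of analog computation. This paper shows that the limit can be approached without reading out the weights.

We assume independent Gaussian weight noise, an average power constraint, $\rho\ge3$, and $(1+\eta)^\rho\ge64$. Every sufficiently wide $n\times n$ layer can then be stored in $\rho n^2$ cells and applied to a vector with relative squared error at most $16(1+\eta)^{-\rho}$. The denoiser uses $O(n\log n)$ noiseless arithmetic operations and a number of products with the stored arrays and their transposes that is independent of $n$. It feeds the output of one product into the next. In contrast, Lipschitz denoisers with a single round of products asymptotically gain nothing over repetition, whatever the encoder. The results concern fundamental limits: the number of products and the required width are far beyond practical values.

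## I. Introduction

Noisy neural networks arise whenever trained weights are held in a physical medium. Shao, Liew, and Gündüz [1] argued that such a network should be denoised for the accuracy of its output. They showed that a well-chosen gain and offset can outperform the raw noisy weights by several decibels. Their denoiser needs no retraining. Being affine, it can also be applied to the outputs of an analog array without touching the stored weights.

This paper asks how far denoising of this kind can go when the weights may be encoded before they are stored.

### A. Applications

***NoisyNNs that are read out.*** A wireless receiver obtains every noisy symbol as a number. It can run any decoder, so classical source–channel coding applies [2]. Each additional symbol per weight buys $\frac12\log_2(1+\eta)$ bits of precision.

***NoisyNNs that are used in place.*** A resistive crossbar multiplies an $n\times n$ matrix by a vector in one step [3]. Reading out the array takes $n$ such steps, and the decoded matrix must then be stored and multiplied digitally. A useful denoiser must therefore work from far fewer than $n$ products.

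The difficulty is that each output of a product mixes the noise of $n$ cells. Even for integer weights and inputs, the accumulated noise exceeds the integer spacing once $n$ is large compared with $\eta$. Errors measured during programming can be compensated in further arrays [4], but this does not help against noise that the writer never observes.

### B. Related work

***Protecting analog products.*** The common protections against dense noise are repetition [5] and splitting a weight over several cells that are recombined linearly [6]. Roth introduced codes that correct a limited number of output errors in dot-product engines [7]. His analog error-correcting codes [8], for which tight threshold exponents were recently obtained [9], locate sparse outliers while tolerating small dense perturbations. Coded linear transforms with unreliable gates have been studied over finite fields [10]. To our knowledge, no earlier scheme suppresses unobserved dense weight noise exponentially in the redundancy, at a fixed WNR, with a number of products independent of the width.

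***Nonlinear analog codes.*** Nonlinear mappings are known to outperform linear ones [2], [11], [12], and codes for storing network weights on noisy devices appear in [13]. These decoders operate on individual received symbols.

Our construction borrows several ideas:

- Encoding by products of source symbols is due to Sourlas [14]. Random polynomial encodings of real vectors were analyzed by Fyodorov [15].
- Our power profile follows the design principle of Luby's robust soliton distribution [16].
- The analysis on a tree goes back to Gallager [17], and the graphs of large girth to Margulis [18].
- Signed permutations and Hadamard matrices were used to decouple matrices by Anderson and Farrell [19].

### C. Contributions

Write $\Gamma=(1+\eta)^\rho$. In the model of Section II, for fixed $\rho$ and $\eta$ and growing $n$, we obtain the following.

| Denoiser | Relative squared output error |
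|---|---|
| One round of products, Lipschitz processing, any encoder | at least $1/(1+\rho\eta)-o(1)$ (Theorem 2) |
| A constant number of sequential products, for $\rho\ge3$ and $\Gamma\ge64$ | at most $16/\Gamma$ (Theorem 7) |
| Unrestricted | at least $1/\Gamma-o(1)$ (Shannon; Proposition 1) |

Theorem 7 is the main result. A factor of 16 in squared error is two bits of precision, so each further cell per weight is used at the full channel capacity. No statistical assumption is made on the weights, and the guarantee extends to deep networks with 1-Lipschitz activations (Corollary 8).

The scheme has two main ingredients.

1. **Encoding by matrix products.** We cut the layer into square tiles and store superpositions of products of tiles. The encoder is nonlinear in the weights, but its only nonlinearity is matrix multiplication, which an analog device can reproduce by acting on a vector repeatedly.
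2. **Message passing between operators.** Each message is an estimate of a whole tile, built from the noisy arrays by sums, products, and transposes. It is never formed as a matrix and is only applied to vectors.

*Notations.* We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\|A\|_F$ for the Frobenius norm. For an $m\times m$ matrix, $\tau(A)=\operatorname{tr}(A)/m$ and $\|A\|_\tau^2=\tau(A^\top A)$. The positive semidefinite order is $\preceq$, and $0^0=1$.

## II. System Model

### A. Noisy neural networks

Consider a layer $y=Wx$ with $W\in\mathbb R^{n\times n}$. The overall scale of the layer is kept digitally, so we assume $\|W\|_\tau=1$.

**Definition 1 (Code).** A code with redundancy $\rho$ and WNR $\eta$ maps $W$ and a random seed to a noiseless binary header and a list of matrices $\Theta_b$, called *banks*. The banks have fixed shapes, with at most $n$ rows and $n$ columns each, and at most $\rho n^2$ cells in total. In each bank, the mean square of the entries, averaged over the seed, is at most $\eta\sigma_z^2$. The device holds
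$$Y_b=\Theta_b+Z_b,$$
where all entries of all $Z_b$ are independent $\mathcal N(0,\sigma_z^2)$. The seed and the noise are independent of each other and of $W$ and $x$.

The WNR is on a linear scale. We choose units in which $\sigma_z^2=1/n$.

### B. In-place denoising

A *read* sends a vector $v$ to a bank and returns $Y_bv$ or $Y_b^\top v$ exactly. The noise is static, so repeating a read gives nothing new.

**Definition 2 (In-place denoiser).** An in-place denoiser of complexity $R$ receives $x$, the seed, and a header of at most $R$ bits. It computes $\hat y$ with at most $R$ reads, $Rn\log n$ noiseless arithmetic operations, and $Rn$ words of memory, including the seed. A read may depend on earlier reads.

**Definition 3 (Output error).** With $x\sim\mathcal N(0,I_n)$, let
$$\bar{\mathcal D}=\sup_{\|W\|_\tau=1}\ \frac1n\,\mathbb E|\hat y-Wx|^2 .$$

## III. Denoising NoisyNNs in Place

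### A. Two benchmarks

**Proposition 1 (Shannon limit).** *Fix $\rho$ and $\eta$. If the header has $o(n^2)$ bits, every denoiser, even one that sees all cells, has $\bar{\mathcal D}\ge1/\Gamma-o(1)$.*

*Proof.* Let $G$ have independent $\mathcal N(0,1/n)$ entries, and encode $W=G/\|G\|_\tau$. Then $\mathbb E\|G-W\|_\tau^2\le\mathbb E(\|G\|_\tau^2-1)^2=2/n^2$. Put $\bar W=\mathbb E_x[\hat yx^\top]$. Bessel's inequality in $x$ gives
$$\big(\mathbb E\|\bar W-G\|_\tau^2\big)^{1/2}\le\bar{\mathcal D}^{1/2}+\sqrt2/n. \tag{1}$$
The Gaussian capacity bound gives $I(G;\bar W)\le\frac{n^2}{2}\ln\Gamma+o(n^2)$. The Gaussian rate–distortion bound gives $\mathbb E\|\bar W-G\|_\tau^2\ge\exp(-2I(G;\bar W)/n^2)$. ∎

For integer $\rho$, averaging $\rho$ copies and applying the minimum mean squared error gain $\rho\eta/(1+\rho\eta)$, as in [1], achieves $\bar{\mathcal D}=1/(1+\rho\eta)$. A large class of denoisers cannot improve on this.

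**Definition 4 (One-round denoiser).** Given the seed and a header of at most $R$ bits, a one-round denoiser selects banks or transposed banks $Y_{(1)},\dots,Y_{(R)}$ and $\Lambda$-Lipschitz maps $f,u_1,\dots,u_R$. It outputs
$$\hat y=f\big(x,\,Y_{(1)}u_1(x),\dots,Y_{(R)}u_R(x)\big).$$

**Theorem 2 (No coding gain in one round).** *Fix $\rho$ and $\eta$, and let $R,\Lambda\le n^{1/10}$. For every code and every one-round denoiser, $\bar{\mathcal D}\ge1/(1+\rho\eta)-o(1)$.*

*Proof.* See Appendix A. ∎

### B. Encoding by matrix products

We first encode $m\times m$ *tiles* $X_1,\dots,X_k$ satisfying
$$\|X_i\|_\tau=1,\qquad\|X_i\|\le K. \tag{2}$$
Section IV-B reduces a general layer to this case.

The design parameters are positive integers $N_1\ge2$, $N_2$, $S\ge2$, and $K$. Put
$$\delta=\frac1{N_1},\qquad\rho_0=\frac{N_2}{N_1},\qquad\alpha=\frac{1+2\delta}{\rho_0},$$
$$\kappa=36S^2K^6,\qquad J=10N_1S\kappa,\qquad T=\left\lceil\frac{\ln S}{\ln(1+\delta)}\right\rceil .$$
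We require $\alpha\le1/2$, and $m$ must be a power of two with $m\ge10S^2K^4$. Here $\rho_0$ is the redundancy, $1/S$ is the target error, and $T$ is the number of iterations.

***Power profile.*** Let $a_s=\prod_{j=1}^s(1-\alpha/j)$, with $a_0=1$, and let $\nu=a_S/(1+\alpha)$. Define
$$\xi(q)=\sum_{s=1}^Sc_sq^s:=\sum_{s=1}^S(a_{s-1}-a_s)q^s+\alpha\nu q^S.$$
The coefficient $c_s>0$ will be the power given to products of $s$ tiles, and $\nu$ will be the noise power.

**Lemma 3 (Power profile).** *We have $\xi(1)=1-\nu$ and $\nu\ge(4eS)^{-\alpha}\ge1/(4S)$. For $0\le q<1$,*
$$\frac{\xi'(q)}{1-\xi(q)}\ge\alpha\min\Big\{\frac1{1-q},\,S\Big\}. \tag{3}$$

*Proof.* Let $h(q)=\sum_{s=0}^{S-1}a_sq^s$. Since $s(a_{s-1}-a_s)=\alpha a_{s-1}$,
$$1-\xi(q)=(1-q)h(q)+\nu q^S,\qquad\xi'(q)=\alpha h(q)+\alpha\nu Sq^{S-1}.$$
The first identity gives $\xi(1)$, and a termwise comparison gives (3).

As $2\alpha\le1$, Bernoulli's inequality gives $1-\alpha/j\ge(1-\frac1{2j})^{2\alpha}$. Also $(1-\frac1{2j})^2\ge1-1/j$, which we use for $j\ge2$. Hence $a_S\ge(4S)^{-\alpha}$. Finally, $1+\alpha\le e^\alpha$. ∎

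***Graph.*** The code is described by a graph with *tile*, *word*, and *bank* nodes. A word of length $s$ has one edge to a bank and $s$ ordered edges to tiles. Let $E_0=2N_2JS^2$.

**Lemma 4 (Graph).** *There is such a graph with $k\le N_1(6E_0)^{48T}$ tiles, $\rho_0k$ banks, and no cycle of length at most $8T$. For each $s=1,\dots,S$, every bank has $J$ words of length $s$, and every tile has $\rho_0Js$ edges to words of length $s$.*

*Proof.* Start with $N_1$ tiles and $N_2$ banks. Give each bank $J$ words of each length. Join its $j$th word of length $s$ to tile $j\bmod N_1$ by $s$ parallel edges. This multigraph has the required degrees and at most $E_0$ edges. We pass to a covering graph, following [18].

The matrices $u=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $u^\top$ freely generate a free group (Sanov's theorem). Hence so do $g_j=u^ju^\top u^{-j}$, $1\le j\le E_0$. The absolute row sums of $g_j^{\pm1}$ are at most $27E_0^2$. A nonempty reduced product of at most $8T$ such factors is therefore a nonidentity integer matrix with entries bounded by $Q=(27E_0^2)^{8T}$. It remains a nonidentity modulo a prime $p$ with $Q+1<p\le4Q$.

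Replace each node $v$ by the nodes $(v,g)$, $g\in SL_2(\mathbb F_p)$. Orient the base edges, and replace the $j$th edge $(v,v')$ by the edges joining $(v,g)$ to $(v',gg_j)$. Degrees and edge orderings are inherited. A cycle of length at most $8T$ would give a reduced product equal to the identity modulo $p$, which is impossible. Finally, $|SL_2(\mathbb F_p)|\le p^3\le(6E_0)^{48T}$. ∎

***Masks.*** A *mask* is a random orthogonal matrix $V=\Pi_1H\Pi_2$. Here $H$ is the normalized symmetric Walsh–Hadamard matrix, and $\Pi_1,\Pi_2$ are independent uniform signed permutation matrices. A mask occupies $O(m)$ words and is applied in $O(m\log m)$ operations. The matrices $V$, $-V$, and $V^\top$ have the same law, and
$$\mathbb E[V^\top AV]=\tau(A)I\quad\text{for every fixed }A. \tag{4}$$

**Definition 5 (Product encoder).** For a word $\omega$ with ordered tiles $i_1,\dots,i_s$, set $p_\omega=c_s/J$ and
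$$P_\omega=V_0X_{i_1}V_1X_{i_2}\cdots X_{i_s}V_s .$$
All masks of all words are independent and are drawn from the seed. Bank $b$ stores $\sigma_z\sqrt{m/\nu}\,\sum_{\omega\in b}\sqrt{p_\omega}P_\omega$.

After dividing by the known gain, we may write
$$Y_b=\sum_{\omega\in b}\sqrt{p_\omega}P_\omega+Z_b,\qquad\mathbb E\|Z_b\|_\tau^2=\nu .$$
The $P_\omega$ are independent and centered, and (4) gives $\mathbb E\|P_\omega\|_\tau^2=1$. Thus every bank has WNR
$$\xi(1)/\nu=1/\nu-1. \tag{5}$$

### C. The product denoiser

Define the schedule
$$\lambda_0=0,\qquad\lambda_{t+1}=\min\{(1+\delta)(1+\lambda_t),\,S\},\qquad q_t=\frac{\lambda_t}{1+\lambda_t}.$$
For $t\ge1$ we have $\lambda_t\ge\min\{(1+\delta)^t,S\}$, so $\lambda_T=S$.

Let $e$ be an edge between a tile $i$ and a word $\omega$ of bank $b$. Write $p_e=p_\omega$, and let $s_e$ be the length of $\omega$. Split the product at $e$ as $P_\omega=\Phi_eX_i\Psi_e$.

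**Definition 6 (Product denoiser).** Start from $\hat X_e^0=0$ on every tile–word edge. At step $t$, form $\hat P_\omega$, $\hat\Phi_e$, and $\hat\Psi_e$ by replacing each tile by the message $\hat X^t$ on its edge. Set
$$M_e=\hat\Phi_e^\top\Big(Y_b-\sum_{\omega'\in b,\ \omega'\ne\omega}\sqrt{p_{\omega'}}\,\hat P_{\omega'}\Big)\hat\Psi_e^\top, \tag{6}$$
$$\tilde X_e^{t+1}=\frac{\sum_{e'}\sqrt{p_{e'}}\,M_{e'}}{\sum_{e'}p_{e'}\,q_t^{\,s_{e'}-1}},\qquad\hat X_e^{t+1}=q_{t+1}\tilde X_e^{t+1}. \tag{7}$$
The sums in (7) run over the edges $e'\ne e$ at tile $i$. The final estimate of $X_i$ is $\tilde X_i=\tilde X_e^T$, for one fixed edge $e$ at $i$.

Equation (6) cancels the other words in the bank and then strips the neighbors of $X_i$ from both sides. Words of length one start the process. Longer words become informative as $q_t$ approaches one.

By induction, $\tilde X_e^t$ depends only on the masks and noise at nodes reached from $i$ by nonbacktracking walks of length less than $4t$ that do not begin with $e$. For $t\le T$, distinct walks end at distinct nodes, by Lemma 4. The computation therefore takes place on a tree.

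To apply a message or its transpose to a vector, expand (6) and (7) recursively and apply the factors from right to left. Each child message is called once. Consequently, **computing $\tilde X_iv$ reads each bank at most once and applies each mask at most once.** Only vectors are stored along the way.

## IV. Superiority of the Product Denoiser

### A. A collection of tiles

**Lemma 5 (Masked products).** *Let $0\le l\le S$ and $q\in[0,1]$, and let $X_1,\dots,X_l$ satisfy (2). Let $\hat X_1,\dots,\hat X_l$ and masks $V_0,\dots,V_l$ be mutually independent, with $\mathbb E\hat X_j=qX_j$ and $\mathbb E\|\hat X_j\|_\tau^2\le q$. Put*
$$\Phi=V_0X_1V_1\cdots X_lV_l,\qquad\hat\Phi=V_0\hat X_1V_1\cdots\hat X_lV_l,\qquad C=\hat\Phi^\top\Phi .$$
*Then:*

*(a) $\mathbb EC=q^lI$ and $\mathbb E\|\Phi-\hat\Phi\|_\tau^2\le1-q^l$.*

*(b) For fixed $Q\succeq0$, both $\mathbb E[\hat\Phi^\top Q\hat\Phi]$ and $\mathbb E[\hat\Phi Q\hat\Phi^\top]$ are $\preceq q^l\tau(Q)I$.*

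*(c) $\mathbb E[C^\top C]=\mathbb E[CC^\top]\preceq6SK^2q^lI$.*

*Proof.* See Appendix B. ∎

**Proposition 6 (Error of a denoised tile).** *For all tiles satisfying (2),*
$$\mathbb E\tilde X_i=X_i,\qquad\mathbb E\big[(\tilde X_i-X_i)^\top(\tilde X_i-X_i)\big]\preceq I/S .$$

*Proof.* We show, for $1\le t\le T$ and every edge $e$ at a tile $i$, that
$$\mathbb E\tilde X_e^t=X_i,\qquad\mathbb E\big[(\tilde X_e^t-X_i)^\top(\tilde X_e^t-X_i)\big]\preceq I/\lambda_t. \tag{8}$$
Since $q_t^2(1+1/\lambda_t)=q_t$, statement (8) implies
$$\mathbb E\hat X_e^t=q_tX_i,\qquad\mathbb E\|\hat X_e^t\|_\tau^2\le q_t. \tag{9}$$
Statement (9) holds at $t=0$. Assume it at some $t<T$, and write $q=q_t$.

*Step 1: one edge.* Suppose $e$ is the $j$th of the $s$ tile edges of $\omega$. Then
$$M_e=\sqrt{p_\omega}\,CX_iC'^{\top}+\hat\Phi_e^\top\,\Xi\,\hat\Psi_e^\top, \tag{10}$$
where
$$C=\hat\Phi_e^\top\Phi_e,\qquad C'=\hat\Psi_e\Psi_e^\top,\qquad\Xi=Z_b+\sum_{\omega'\in b,\ \omega'\ne\omega}\sqrt{p_{\omega'}}\,(P_{\omega'}-\hat P_{\omega'}).$$

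By the tree property, the messages entering the words of $b$, other than the unused one on $e$, are mutually independent. They are also independent of $Z_b$ and of the masks of those words. Hence $(\Phi_e,\hat\Phi_e)$, $(\Psi_e,\hat\Psi_e)$, and the summands of $\Xi$ are mutually independent. Lemma 5 applies to $(\Phi_e,\hat\Phi_e)$ with $l=j-1$, and to $(\Psi_e^\top,\hat\Psi_e^\top)$ with $l=s-j$.

Each $P_{\omega'}-\hat P_{\omega'}$ is centered, because its first mask has a symmetric law. So $\mathbb E\,\Xi=0$, and Lemma 5(a) gives
$$\mathbb E\|\Xi\|_\tau^2\le\nu+\xi(1)-\xi(q)=1-\xi(q),\qquad\mathbb EM_e=\sqrt{p_e}\,q^{s-1}X_i. \tag{11}$$

The cross terms from (10) vanish in $\mathbb E[M_e^\top M_e]$. Using Lemma 5(c) twice, together with $X_i^\top X_i\preceq K^2I$, we get
$$\mathbb E\big[C'X_i^\top C^\top CX_iC'^\top\big]\preceq\kappa q^{s-1}I .$$
Using Lemma 5(b) twice, we get
$$\mathbb E\big[\hat\Psi_e\Xi^\top\hat\Phi_e\hat\Phi_e^\top\Xi\hat\Psi_e^\top\big]\preceq q^{s-1}(1-\xi(q))I .$$
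Since $p_\omega\le1/J$, it follows that
$$\mathbb E[M_e^\top M_e]\preceq q^{s-1}\big(1-\xi(q)+\kappa/J\big)I. \tag{12}$$

*Step 2: combining edges.* The terms $M_{e'}$ in (7) come from disjoint subtrees and are independent. Let $g$ be the denominator in (7). By (11), $\tilde X_e^{t+1}$ is unbiased. By (12), the expectation in the second part of (8) is at most $g^{-1}(1-\xi(q)+\kappa/J)I$. Only one edge is omitted from the sums, so
$$g\ge\sum_{s=1}^S(\rho_0Js-1)\frac{c_s}Jq^{s-1}\ge(1-1/J)\,\rho_0\,\xi'(q).$$

Now use $1-\xi(q)\ge\nu$, inequality (3), and $1/(1-q)=1+\lambda_t$:
$$\frac g{1-\xi(q)+\kappa/J}\ge\frac{1-1/J}{1+\kappa/(J\nu)}\,(1+2\delta)\min\{1+\lambda_t,S\}.$$
The first factor on the right is at least $1-(1+4S\kappa)/J\ge1-\delta/2$. As $(1-\delta/2)(1+2\delta)\ge1+\delta$, the right side is at least $\lambda_{t+1}$. This proves (8) at $t+1$. ∎

### B. An arbitrary layer

**Theorem 7 (Within two bits of the Shannon limit).** *There is a universal constant $c$ with the following property. Let $\eta>0$ and $\rho\ge3$ satisfy $\Gamma=(1+\eta)^\rho\ge64$, and let*
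$$n\ge R:=(\rho\Gamma)^{c\ln^2\Gamma}.$$
*There is a code with redundancy $\rho$ and WNR $\eta$, and an in-place denoiser of complexity $R$, whose output is $\hat y=\hat Wx$ for a random matrix $\hat W$. For every $W$ with $\|W\|_\tau=1$ and every $x$,*
$$\mathbb E\hat W=W,\qquad\mathbb E\|\hat W-W\|_\tau^2\le\frac{16}\Gamma,\qquad\mathbb E|\hat Wx-Wx|^2\le\frac{16}\Gamma\|W\|^2|x|^2 .$$
*In particular, $\bar{\mathcal D}\le16(1+\eta)^{-\rho}$.*

*Proof. Step 1: parameters.* Take
$$N_1=\lceil100\ln\Gamma\rceil,\quad N_2=\lfloor(1-3\delta)\rho N_1\rfloor,\quad S=\lceil\Gamma/15\rceil,\quad N=\lceil8\Gamma/\eta\rceil .$$
Let $K_0$ be the least power of two with $K_0^2\ge3NN_1$. Put $K=K_0+1$ and $\epsilon=1/(N\eta)\le1/(8\Gamma)$.

We have $\rho_0\ge(1-4\delta)\rho$, so $1/\alpha\ge(1-6\delta)\rho\ge2$. Moreover,
$$(1+\eta)^{1/\alpha}\ge e^{-0.06}\,\Gamma>0.9\,\Gamma>4e\Big(\frac1{15}+\frac1{64}\Big)\Gamma\ge4eS .$$
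By Lemma 3, $1/\nu\le1+\eta$. By (5), the product encoder meets the WNR constraint.

Since $1/\eta\le\rho/\ln\Gamma$, the numbers $N_1,N_2,S,N,K,J,E_0$ are all at most $(\rho\Gamma)^{O(1)}$. Also $T=O(\ln^2\Gamma)$. Hence Lemma 4 gives $k\le(\rho\Gamma)^{O(\ln^2\Gamma)}$.

*Step 2: tiling.* Let $m$ be the largest power of two with $km\le\delta n$. If $c$ is large enough, then $n\ge R$ ensures $m\ge10S^2K^4$. Pad $W$ with zeros to the next dimension $n'\le(1+\delta)n$ divisible by $km$. Cut it into $m\times m$ blocks $W_{ij}$, $1\le i,j\le\ell$, where $\ell=n'/m\le4k/\delta$.

Let $\gamma_{ij}^2$ be the least positive multiple of $\delta/\ell$ that is at least $\|W_{ij}\|_\tau^2$. These numbers form the header. Since $\|W_{ij}\|_\tau^2\le\ell$, it has $O(\ell^2\log(\ell/\delta))$ bits.

*Step 3: removing large singular values.* Fix a block, and put $X^*=W_{ij}/\gamma_{ij}$, so that $\|X^*\|_\tau\le1$. At most $r=m/K_0^2$ singular values of $X^*$ exceed $K_0$. Clip them at $K_0$ to obtain $X^\circ$. The singular value decomposition gives $X^*-X^\circ=AB^\top$, where $A,B\in\mathbb R^{m\times r}$ and
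$$A^\top A=I,\qquad\|B\|_F^2\le m,\qquad|B^\top v|\le|X^*v|\ \text{ for all }v .$$
By continuity, some $\beta\in[-1,1]$ with $\beta\,\tau(X^\circ)\ge0$ gives $\|X^\circ+\beta I\|_\tau=1$. Then $X=X^\circ+\beta I$ satisfies (2), and
$$X^*=X+AB^\top-\beta I .$$

*Step 4: storage.* Within each block column, divide the tiles $X$ into groups of $k$. Apply the product encoder to each group, with independent masks.

Store $N$ copies each of $A$, $B$, and $\beta$. Their mean square entries are at most $1/m$, $1/r$, and $1$. Use the fixed gains that turn these bounds into $\eta\sigma_z^2$. The copies occupy $N(2mr+1)\le\delta m^2$ cells per block. The total number of cells is at most
$$(\rho_0+\delta)n'^2\le(1-2\delta)(1+\delta)^2\rho n^2\le\rho n^2 .$$

*Step 5: error.* The averages $\hat A,\hat B,\hat\beta$ of the copies have independent entry errors with variances $\epsilon/m$, $\epsilon/r$, and $\epsilon$. Expanding the product gives three orthogonal error terms, and
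$$\mathbb E|(\hat A\hat B^\top-AB^\top)v|^2=\epsilon|B^\top v|^2+(\epsilon+\epsilon^2)|v|^2 .$$
Define $\hat W_{ij}=\gamma_{ij}(\tilde X+\hat A\hat B^\top-\hat\beta I)$. This is unbiased, and its three parts are independent. By Proposition 6,
$$\mathbb E|(\hat W_{ij}-W_{ij})v|^2\le(1/S+3\epsilon)\,\gamma_{ij}^2|v|^2+\epsilon|W_{ij}v|^2 .$$

Errors in different block columns are independent and centered. Different block rows produce different output coordinates. Write $W_j$ for the $j$th block column and $x_j$ for the corresponding part of $x$. After the padding is discarded,
$$\mathbb E|\hat Wx-Wx|^2\le\sum_j\Big[\Big(\frac1S+3\epsilon\Big)\Big(\frac{\|W_j\|_F^2}m+\delta\Big)|x_j|^2+\epsilon|W_jx_j|^2\Big]. \tag{13}$$

Put $D=(1+\delta)(1/S+4\epsilon)$, so that $D\le15.5(1+\delta)/\Gamma\le16/\Gamma$. Since $\|W_j\|_F^2/m\le\|W\|^2$ and $\|W\|\ge1$, the right side of (13) is at most $D\|W\|^2|x|^2$. Summing (13) over the $n$ standard basis vectors gives $\mathbb E\|\hat W-W\|_F^2\le Dn$.

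*Step 6: complexity.* By Section III-C, each of the $\ell^2$ blocks needs at most $\rho_0k+O(N)$ reads. It also needs $O(\rho_0kJS^2+N)$ mask applications and vector operations. The seed consists of $O(\rho_0\ell^2JS^2)$ masks. All these counts, and the header length, are at most $(\rho\Gamma)^{O(\ln^2\Gamma)}$. ∎

For example, take a WNR of 0 dB and a target $\bar{\mathcal D}=2^{-16}$, and let $n\to\infty$. Every scheme needs at least 16 cells per weight, and the product denoiser needs 20. A one-round denoiser as in Theorem 2 needs at least 65,535.

**Remark 1 (Other noise).** The proof of Theorem 7 uses only the independence, zero mean, and variance of the cell noise, so the noise need not be Gaussian. Also, computing $\hat W_{ij}x_j$ reads each bank at most once. Hence (13) remains valid if part of the noise variance is redrawn independently at every read.

### C. A deep neural network

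Consider the network $h_0=x$, $h_l=\phi_l(W_lh_{l-1})$ for $1\le l\le L$. The $W_l$ are $n\times n$ matrices, and the $\phi_l$ are 1-Lipschitz maps with $\phi_l(0)=0$. Encode the layers independently, and keep their scales and activations digital. Let $\hat h_l$ denote the activations of the denoised network.

**Corollary 8 (Denoised network).** *Under the assumptions of Theorem 7, for every $x$,*
$$\big(\mathbb E|\hat h_L-h_L|^2\big)^{1/2}\le\Big[\big(1+4/\sqrt\Gamma\big)^L-1\Big]\,|x|\prod_{l=1}^L\|W_l\| .$$
*For $0<\varepsilon\le1$, the bracket is at most $\varepsilon$ when*
$$\rho=\max\Big\{3,\ \frac{2\ln(8L/\varepsilon)}{\ln(1+\eta)}\Big\}.$$

*Proof.* Let $d_l=(\mathbb E|\hat h_l-h_l|^2)^{1/2}$. Since $\hat h_{l-1}$ is independent of $\hat W_l$, Theorem 7 gives
$$d_l\le\|W_l\|\Big(d_{l-1}+\frac4{\sqrt\Gamma}\big(|h_{l-1}|+d_{l-1}\big)\Big).$$
Induction, with $|h_l|\le|x|\prod_{j\le l}\|W_j\|$, proves the first claim. The stated $\rho$ gives $\Gamma\ge64L^2/\varepsilon^2$, so the bracket is at most $e^{\varepsilon/2}-1\le\varepsilon$. ∎

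## V. Conclusion

In sufficiently wide layers, dense weight noise can be corrected while the weights stay on the analog device. Under an average power constraint and with exact reads, the achievable precision is within two bits of the Shannon limit whenever $\rho\ge3$ and $(1+\eta)^\rho\ge64$. The gain comes from passing a vector through the noisy arrays several times in succession. A single round with Lipschitz processing asymptotically does no better than repetition.

Our bound on the number of reads is quasi-polynomial in $\rho\Gamma$ and is far too large for present hardware. It remains open whether a polynomial number suffices, and whether the factor 16 can be removed. Peak-amplitude limits and converter quantization are not modeled here.

## Appendix A: Proof of Theorem 2

By mollification, we may assume that $f$ and the $u_j$ are continuously differentiable. Take $G$ and $\bar W$ as in Proposition 1. Gaussian integration by parts gives $\bar W=\mathbb E_x\mathcal J(x)$, where
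$$\mathcal J(x)=\partial_0f+\sum_{j=1}^R(\partial_jf)\,Y_{(j)}\,Du_j(x)$$
is the Jacobian of $x\mapsto\hat y$. We have $\|\mathcal J\|_F^2\le\Lambda^2(n+\Lambda^2\sum_j\|Y_{(j)}\|_F^2)$. Therefore
$$\mathbb E\|\mathcal J\|_\tau^2\le\Lambda^2+R\Lambda^4\rho(1+\eta)=O(\sqrt n).$$

We use Maurey's sampling argument [20]. Let $\check W$ be the average of $\mathcal J$ over $k=\lceil n^{2/3}\rceil$ independent Gaussian inputs. Then $\mathbb E\|\check W-\bar W\|_\tau^2=o(1)$. By (1), it suffices to bound $\mathbb E\|\check W-G\|_\tau^2$ from below.

Multiply $G$, $\check W$, the stored cells, and the noise by $\sqrt n$, and view them as vectors $w,\check w,\theta,z$. Then $w$ and $z$ are standard Gaussian, and $\mathbb E|\theta|^2\le\rho\eta n^2$.

Let $\pi$ consist of the seed, the header, the sampled inputs, and all reads made on them. Given the first three, the reads are equivalent to the orthogonal projection of $\theta+z$ onto a subspace of dimension at most $d=kRn$. The capacity bound and Jensen's inequality give
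$$I(w;\pi)\le R+\frac d2\ln\Big(1+\frac{\rho\eta n^2}d\Big)=o(n^2).$$
Put $\Sigma=\operatorname{Cov}(w\mid\pi)$. The Gaussian maximum entropy bound gives $\frac12\mathbb E\ln\det\Sigma\ge-I(w;\pi)$. In particular, $\Sigma$ is almost surely invertible. By the arithmetic–geometric mean inequality and Jensen's inequality,
$$\mathbb E\operatorname{tr}\Sigma^{1/2}\ge n^2e^{-I(w;\pi)/n^2}=(1-o(1))n^2. \tag{14}$$

All derivatives of $f$ and $u_j$ that occur in $\check W$ are determined by $\pi$. Thus $\check w=\mathcal A(\theta_\perp+z_\perp)+w_0$, where $\mathcal A$ and $w_0$ depend only on $\pi$, and $\perp$ denotes coordinates in the unobserved subspace. The vector $z_\perp$ is standard Gaussian conditionally on $(\pi,w)$.

Let $\mathcal C=\operatorname{Cov}(\theta_\perp,\Sigma^{-1/2}w\mid\pi)$. Bessel's inequality gives $\|\mathcal C\|_F^2\le\mathbb E[|\theta|^2\mid\pi]$ and
$$\mathbb E\big[|\check w-w|^2\mid\pi\big]\ge\|\Sigma^{1/2}-\mathcal{AC}\|_F^2+\|\mathcal A\|_F^2 .$$
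Also $\operatorname{tr}\Sigma^{1/2}\le n\|\Sigma^{1/2}-\mathcal{AC}\|_F+\|\mathcal A\|_F\|\mathcal C\|_F$. The Cauchy–Schwarz inequality now yields
$$\big(\mathbb E\operatorname{tr}\Sigma^{1/2}\big)^2\le(1+\rho\eta)\,n^2\,\mathbb E|\check w-w|^2 .$$
Together with (14), this gives $\mathbb E\|\check W-G\|_\tau^2=n^{-2}\,\mathbb E|\check w-w|^2\ge(1-o(1))/(1+\rho\eta)$. ∎

## Appendix B: Proof of Lemma 5

Applying (4) to one mask at a time gives $\mathbb E[\Phi^\top\Phi]=I$ and
$$\mathbb E[\hat\Phi^\top Q\hat\Phi]=\mathbb E[\hat\Phi Q\hat\Phi^\top]=\tau(Q)\prod_j\mathbb E\|\hat X_j\|_\tau^2\;I .$$
This proves (b). Conditionally on the masks, $\hat\Phi$ has mean $q^l\Phi$. Hence $\mathbb EC=q^lI$ and $\mathbb E\|\Phi-\hat\Phi\|_\tau^2\le1-2q^l+q^l$, which proves (a).

For (c), we need two estimates on a single mask. Let $M$ be traceless, and put $M'=V^\top MV$. We claim that, for fixed $A$ and $B$,
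$$\mathbb E\,\tau(AM')^2\le\frac4m\|A\|_\tau^2\|M\|_\tau^2, \tag{15}$$
$$\mathbb E\|A^\top M'B\|_\tau^2\le\|A\|_\tau^2\Big(\|B\|_\tau^2+\frac{6\|B\|^2}m\Big)\|M\|_\tau^2. \tag{16}$$

Assume $\|M\|_\tau=1$, and split $M'=\Delta+O$ into its diagonal and off-diagonal parts. Each column of $V$ is uniform on $\{\pm m^{-1/2}\}^m$. Therefore
$$\mathbb E\Delta_{ii}^2=m^{-2}\sum_{j<j'}(M_{jj'}+M_{j'j})^2\le2/m .$$

The law of $M'$ is invariant under conjugation by signed permutations. So $\Delta$ and $O$ are uncorrelated, and the only nonzero second moments of $O$ are $\mathbb EO_{ij}^2=\mu$ and $\mathbb E[O_{ij}O_{ji}]=\mu'$. These do not depend on the pair $i\ne j$, and $|\mu'|\le\mu\le1/(m-1)$.

In (15), the diagonal contributes at most $2\|A\|_\tau^2/m$ by Cauchy–Schwarz. The off-diagonal part contributes at most $2\mu\|A\|_\tau^2/m$. This proves (15).

In (16), the diagonal contributes at most $2\|A\|_\tau^2\|B\|^2/m$. With $P=AA^\top$ and $Q=BB^\top$, the off-diagonal contribution is
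$$\frac1m\Big(\mu\sum_{i\ne j}P_{ii}Q_{jj}+\mu'\sum_{i\ne j}P_{ij}Q_{ij}\Big).$$
The second sum equals $\operatorname{tr}(PQ)-\sum_iP_{ii}Q_{ii}$, a difference of two numbers in $[0,\|Q\|\operatorname{tr}P]$. The contribution is therefore at most
$$\tau(P)\,\frac{m\tau(Q)+\|Q\|}{m-1}\le\tau(P)\Big(\tau(Q)+\frac{4\|Q\|}m\Big).$$
This proves (16).

Now define $C_0=I$ and $C_j=V_j^\top\hat X_j^\top C_{j-1}X_jV_j$, so that $C=C_l$. Put $u_j=\mathbb E\,\tau(C_j)^2$ and $v_j=\mathbb E\|C_j\|_\tau^2$. We can write
$$C_{j-1}=\tau(C_{j-1})I+V_{j-1}^\top MV_{j-1}.$$
Here $M$ is traceless, $\|M\|_\tau\le\|C_{j-1}\|_\tau$, and the pair $(\tau(C_{j-1}),M)$ is independent of $V_{j-1}$ and $\hat X_j$. By (4), the second term has conditional mean zero, so cross terms vanish.

We have $\tau(\hat X_j^\top X_j)^2\le\|\hat X_j\|_\tau^2$. Also, both $\|\hat X_j^\top X_j\|_\tau$ and $\|X_j\hat X_j^\top\|_\tau$ are at most $K\|\hat X_j\|_\tau$. Hence (15) and (16) give
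$$u_j\le q\Big(u_{j-1}+\frac{4K^2}mv_{j-1}\Big),\qquad v_j\le q\Big(K^2u_{j-1}+\Big(1+\frac{6K^2}m\Big)v_{j-1}\Big).$$

Let $w_j=u_j+v_j/(SK^2)$. The condition $m\ge10S^2K^4$ implies $(4SK^4+6K^2)/m\le1/S$, so $w_j\le q(1+1/S)w_{j-1}$. Since $w_0\le2$ and $l\le S$,
$$v_l\le2eSK^2q^l\le6SK^2q^l .$$
Finally, (4) applied to $V_l$ gives $\mathbb E[C^\top C]=\mathbb E[CC^\top]=v_lI$. ∎
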